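# Learning and Testing Planar Ising Models with a Hidden Interior in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give polynomial-time algorithms for learning and testing zero-field ferromagnetic Ising models on planar graphs that are observed only at $n$ spins of the outer face. Neither the graph nor the cyclic order of the observed spins is known. The number of hidden spins, the degrees, the treewidth and the temperature are unrestricted. The class contains all latent-tree Ising models, and our learner, which is improper, uses fewer samples than the learner of Choo, Dagan, Daskalakis and Kandiros for trees. The algorithms rest on a localization theorem: pairwise correlations control the total variation distance between any two such models. We also show that four-point correlations control the distance from a planar model to a latent ferromagnet on an *arbitrary* graph. As a result, the learner can certify its own output without assuming planarity.

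## 1 Introduction

Graphical models make high-dimensional inference tractable because they factorize. Hiding some variables destroys the factorization, and learning becomes as hard as noisy parity even on trees over a small alphabet [MR05]. Efficient algorithms for latent Ising models have therefore mostly relied on one of two assumptions: that the graph is a tree [CGG01, CDDK22], or that every observed variable has a small Markov blanket among the other observed variables [BKM19].

Choo, Dagan, Daskalakis and Kandiros [CDDK22] explained the tractability of latent trees by *localization*: two latent-tree Ising models with close pairwise correlations are close in total variation (TV) distance. Their proof uses the unique path between two leaves, and transforms one tree into another by moving subtrees. They point to graphs with cycles as a harder challenge.

We show that localization and efficient inference survive when the hidden part is an arbitrary planar network. An example is a critical square lattice of any size, observed at $n$ boundary sites. Its treewidth is unbounded, its correlations are long-range, and the observed spins have no conditional independence structure. We pursue three goals.

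1. **(Learning)** From samples of the observed spins alone, construct a distribution that is close to theirs in TV and can be evaluated and sampled efficiently.
2. **(Testing)** Decide whether two such distributions are equal or far apart, even if only one of them is known to come from a planar graph.
3. **(Localization)** Bound the TV distance between two models by the differences of their low-order moments, with a loss polynomial in $n$ and independent of the hidden graphs.

### 1.1 Results

An Ising model consists of a finite graph $G=(V,E)$ and real couplings $(J_e)_{e\in E}$. It gives $\sigma\in\{-1,1\}^V$ probability proportional to $\exp(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v)$. We observe $n$ vertices, called *terminals* and labeled $1,\dots,n$. Their joint law $P$ is the *terminal distribution*. We write $\alpha_{ij}=\mathbb E_P[X_iX_j]$ and $\alpha_{abcd}=\mathbb E_P[X_aX_bX_cX_d]$.

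The model is *unfrustrated* if negating some spins makes all couplings nonnegative. It is *planar* if $G$ can be drawn without crossings in a disc, with all terminals on the bounding circle. The cyclic order of the terminals in such a drawing is an *order* of the model. It need not be related to their labels.

Every latent-tree model is planar and unfrustrated. So is every ferromagnet on an outerplanar graph, whichever vertices are hidden. None of our bounds depends on the couplings, so they extend by continuity to the infinite couplings allowed in [CDDK22].

**Theorem 1.** *Let $P$ and $P^*$ be terminal distributions with $|\alpha_{ij}-\alpha^*_{ij}|\le\epsilon$ for all $i,j$.*

- ***Same order:*** *If both models are planar and have a common order, then $\mathrm{TV}(P,P^*)\le n^2\epsilon/2$.*
- ***Different orders:*** *If both models are planar and unfrustrated, then $\mathrm{TV}(P,P^*)\le 280\,n^{5/2}\sqrt\epsilon$.*
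- ***Arbitrary graph:*** *Suppose $P^*$ is planar, $P$ is unfrustrated on any graph, and also $|\alpha_{abcd}-\alpha^*_{abcd}|\le\epsilon$ for all $a,b,c,d$. Then $\mathrm{TV}(P,P^*)\le 3n^5\sqrt\epsilon$.*

The last case needs four-point correlations. A star with four observed leaves and a fully observed $K_4$ can have the same small pairwise correlation $\alpha$, while their four-point correlations are $\alpha^2$ and $(3+o(1))\alpha^2$.

**Corollary 1.** *Each of the following can be done from samples in polynomial time, with success probability $1-\delta$.*

1. *For planar unfrustrated $P,P^*$, distinguish $P=P^*$ from $\mathrm{TV}(P,P^*)>\epsilon$, using $O(n^{10}\log(n/\delta)/\epsilon^4)$ samples.*
2. *Do the same when $P^*$ is planar and $P$ is unfrustrated on any graph, using $O(n^{20}\log(n/\delta)/\epsilon^4)$ samples.*
3. *For $P$ unfrustrated on any graph, distinguish whether $P$ is a latent-tree distribution or is more than $\epsilon$ away from all of them.*

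To *learn* $P$ means to output, with probability $1-\delta$, a distribution $Q$ with $\mathrm{TV}(P,Q)\le\epsilon$ that can be evaluated and sampled in polynomial time.

**Theorem 2.** *Planar models can be learned in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ from the following numbers of samples.*

- ***Known order:*** *$O(n^4\log(n/\delta)/\epsilon^2)$, for couplings of any signs and an unknown graph.*
- ***Unknown order:*** *$O(n^{10}\log(n/\delta)/\epsilon^4)$, for unfrustrated models with unknown graph and unknown order.*

For trees, [CDDK22] use $O(n^4\log(n/\delta)/\epsilon^2)$ samples when the tree is given and $O(n^{14}\log(n/\delta)/\epsilon^6)$ when it is not. We know of no earlier polynomial-time guarantee for latent planar models.

Planarity is an assumption about a graph that is never seen, so it is useful that the learner does not have to take it on trust.

**Theorem 3.** *There is an algorithm with time and sample complexity $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ that either rejects or outputs a distribution $Q$ as above. For every unfrustrated model on any graph, the following hold with probability $1-\delta$. If the algorithm outputs $Q$, then $\mathrm{TV}(P,Q)\le\epsilon$. If the model is planar, then the algorithm does not reject.*

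In two respects the results of [CDDK22] remain stronger for trees. Their learner is proper, whereas ours returns explicit conditional probabilities and not a network. Their bound for different trees, $O(Dn^5\epsilon)$ for diameter $D$, is linear in $\epsilon$, whereas ours has a square root. We leave open whether either feature extends to planar models, and whether frustrated models can be learned efficiently when the order is unknown.

## 2 Technical Contributions – Proof Sketch

### 2.1 An expression for the terminal distribution

By a theorem of Groeneveld, Boel and Kasteleyn [GBK78], every moment of a planar model is a Pfaffian of pairwise correlations. Thus $P=f^\pi_\alpha$ for an explicit function of the order $\pi$ and the correlations $\alpha$. Its derivative in one correlation is, up to signs, a marginal of $P$ with an arc of spins negated. That derivative has $\ell_1$ norm one, which settles the case of a known order.

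### 2.2 Technical tools for different orders

The order determines the signs in the Pfaffians, but samples do not determine the order. Some correlations are too small to estimate, and others are nearly tied. We deal with these two problems separately.

First, we predict each spin from the earlier ones. An inequality of Ding, Song and Sun [DSS23] lets us ignore all spins that are weakly correlated with the one being predicted. Each prediction can then use its own order, and these orders need not be consistent with one another.

Second, the comparisons that we can make reliably say that certain sets are arcs. We take any order in which they are. It may be very different from the true order. However, we can perturb the true correlations slightly so that the near-ties become exact rank-one blocks. Reversing such a block preserves every Pfaffian, so the two orders give *exactly the same* function at the perturbed correlations.

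### 2.3 Technical tools for arbitrary graphs

The function $f^\pi_\alpha$ solves a system of linear equations, which is the fermionic Wick rule. Using two independent copies of an arbitrary ferromagnet, we bound the $\ell_1$ norm of its residual in this system by the probability that two clusters cross. That probability is bounded using four-point correlations. An identity similar to the constancy of a Wronskian then shows that an approximate solution has nearly the same conditional probabilities as the exact one.

## 3 Related Work

Latent binary trees were first learned in TV, without restrictions on the weights, by Cryan, Goldberg and Goldberg [CGG01]. Bresler and Karzand [BK20] proved a localization bound for latent trees that is exponential in $n$, and [CDDK22] made it polynomial. Our Lemma 4 extends the derivative computation of [CDDK22]. Bresler, Koehler and Moitra [BKM19] learn latent ferromagnets on general graphs, with a sample complexity that grows at least exponentially in the size of the Markov blankets. Johnson et al. [JOCN16] give a greedy method for fitting fully observed planar models.

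Lis [Lis17] connected planar boundary correlations to total positivity. Galashin and Pylyavskyy [GP20] characterized these correlations, and recovered the couplings of a given reduced network from exact data. Aizenman et al. [ADTW19] proved asymptotic Pfaffian relations, for a fixed number of points, in certain nonplanar two-dimensional models. Van Engelenburg, Heeney and Lis [EHL26] showed that exact Pfaffian relations force the correlations to be those of a planar Ising model.

The two-copy change of variables in Section 5 is classical [Per75], and two-copy cluster arguments for Pfaffian relations appear in [Lis22, EHL26]. What we add is a quantitative bound on the whole distribution. The bosonic counterpart, that a ferromagnet with a small fourth cumulant is nearly Gaussian, is due to Newman [New75] and Aizenman [Aiz82].

Inequality (7) below says that $-\log\alpha$ satisfies Kalmanson's conditions [Kal75]. Reducing exact order recovery to the consecutive-ones problem is standard for such matrices [CFT96]. Our difficulty is to show that an order found from noisy data gives the right distribution. The rounding argument in Section 6 is in the style of [BMS17], and the form of Theorem 3 follows testable learning [RV23].

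## 4 Algorithm

**Estimates.** Take an even number $m$ of samples $x^1,\dots,x^m$, and set $\hat\alpha_{ij}=\frac1{m+1}\sum_t x_i^tx_j^t$. Define $\hat\alpha_{abcd}$ in the same way. The odd denominator is used only in Section 8. By Hoeffding's inequality, $m=O(\log(n/\delta)/\xi^2)$ samples make all estimates accurate to within $\xi$, with probability $1-\delta$. We always work on this event.

**Pfaffian functions.** Let $\pi$ be a cyclic order on a set $U$, and let $\beta$ assign a real number to each pair in $U$. For a matching $M$, let $\mathrm{cr}_\pi(M)$ count the crossing pairs when $M$ is drawn with chords of a circle. With $x_S=\prod_{i\in S}x_i$, define

$$
f^\pi_\beta(x)=2^{-|U|}\sum_{S\subseteq U}x_S\sum_{M\text{ perfect matching of }S}(-1)^{\mathrm{cr}_\pi(M)}\prod_{ij\in M}\beta_{ij}. \tag{1}
$$

This function sums to one but may be negative. Summing out a coordinate gives the same formula on the remaining set. Section 5 shows that it can be evaluated in polynomial time.

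**Kernels.** For a real function $F$ of $(x_k,x_B)$, its *kernel* $q(x_k\mid x_B)$ is the point of $[0,1]$ closest to

$$
\frac{F(x_k,x_B)}{F(1,x_B)+F(-1,x_B)},
$$

or $1/2$ if the denominator vanishes. This is a conditional distribution. Define

$$
\mathrm{err}(q)=\mathbb E_P\big|q(1\mid X_B)-P(X_k=1\mid X_B)\big| .
$$

Writing $P_U$ for the marginal on $U$, we have

$$
\mathrm{err}(q)\le 2\|F-P_{B\cup\{k\}}\|_1. \tag{2}
$$

To see this, fix $x_B$, and let $e=\sum_{x_k}|F-P_{B\cup\{k\}}|(x_k,x_B)$. If $e\le P_B(x_B)/2$, the denominator is at least $P_B(x_B)/2$, and the two conditional probabilities differ by at most $2e/P_B(x_B)$. Otherwise that bound is trivial. Averaging over $x_B$ gives (2).

Both algorithms choose sets $B_k\subseteq[k-1]$ and cyclic orders $\tau_k$ on $B_k\cup\{k\}$. They output

$$
Q(x)=\prod_{k=1}^n q_k(x_k\mid x_{B_k}),\qquad\text{where $q_k$ is the kernel of }F_k=f^{\tau_k}_{\hat\alpha}. \tag{3}
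$$

> **Algorithm 1 (known order).** Set $B_k=[k-1]$, and let $\tau_k$ be the restriction of the given order.

> **Algorithm 2 (unknown order).** The input is $\hat\alpha$ and a parameter $\eta\in(0,1]$. Set $\xi=\eta^2/(400n^3)$ and $\gamma=6\xi/\eta$. For each $k$:
>
> 1. Set $B_k=\{j<k:|\hat\alpha_{kj}|\ge\eta\}$ and $\mathcal I=\emptyset$.
> 2. For each $p\in B_k$, sort the numbers $\hat u_p(j)=1+|\hat\alpha_{pj}|/|\hat\alpha_{kj}|$ over $j\in B_k\setminus\{p\}$. Two consecutive numbers form a *gap* if their ratio exceeds $1+4\gamma$. For each gap, add to $\mathcal I$ the set consisting of $p$ and all $j$ above the gap.
> 3. Find a linear order of $B_k$ in which every member of $\mathcal I$ is an interval. Reject if there is none.
> 4. Obtain $\tau_k$ by placing $k$ before this order.

Step 3 uses the theorem of Booth and Lueker [BL76]. A *PQ-tree* is a rooted ordered tree whose internal nodes have at least two children and are marked P or Q. Its *frontiers* are the leaf orders obtained by permuting the children of P-nodes and reversing the children of Q-nodes. In polynomial time, one can either find that no order makes every member of $\mathcal I$ an interval, or construct a PQ-tree whose frontiers are exactly the orders that do.

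## 5 A Formula for the Terminal Distribution

In this section the order is $1,\dots,n$, and we omit it from the notation. Write $F[S]=\sum_xF(x)x_S$ for the moments of a function $F$. Given $\beta$, let $A$ be the antisymmetric matrix with $A_{ij}=\mathrm{sgn}(j-i)\beta_{ij}$. By (1), $f_\beta[S]$ is the Pfaffian $\mathrm{Pf}(A_S)$, taken to be zero when $|S|$ is odd.

For even $n$, the standard formula for the Pfaffian of a sum [Ste90] gives

$$
2^nf_\beta(x)=\mathrm{Pf}\big(\beta_{ij}x_ix_j-(-1)^{i+j}\big)_{i<j}.
$$

For odd $n$, add an index with zero correlations. Hence $f_\beta(x)$ can be evaluated in polynomial time.

### 5.1 The Wick equations

Let $x^{(j)}$ be $x$ with its first $j$ coordinates negated. Define

$$
C_jF(x)=x_j\big(F(x^{(j-1)})+F(x^{(j)})\big),\qquad D_jF(x)=x_j\big(F(x^{(j-1)})-F(x^{(j)})\big).
$$

Note that $\|C_jF\|_1\le2\|F\|_1$. With $s_j(S)=(-1)^{|S\cap[j-1]|}$, a change of variables gives

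$$
(C_jF)[S]=2s_j(S)\mathbf 1_{j\in S}\,F[S\setminus j],\qquad (D_jF)[S]=2s_j(S)\mathbf 1_{j\notin S}\,F[S\cup j]. \tag{4}
$$

The *residuals* of $F$ with respect to $\beta$ are the functions $r_i=D_iF-\sum_jA_{ij}C_jF$.

**Lemma 1.** *Among functions with $F(-x)=F(x)$ and $\sum_xF(x)=1$, the function $f_\beta$ is the unique one whose residuals all vanish.*

*Proof.* By (4), the residuals vanish exactly when, for all $i$ and $S$,

$$
s_i(S)\mathbf 1_{i\notin S}\,F[S\cup i]=\sum_{j\in S}A_{ij}s_j(S)F[S\setminus j].
$$

For $F=f_\beta$, the right side is the first-row expansion of the Pfaffian of $A$ on the list consisting of $i$ followed by $S$. That Pfaffian is zero if $i\in S$, and is $s_i(S)\mathrm{Pf}(A_{S\cup i})$ otherwise. So the equations hold. They determine all even moments from $F[\emptyset]=1$ by induction, and the odd moments vanish by symmetry. ∎

### 5.2 Residuals of an arbitrary ferromagnet

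For distinct terminals $a,b,c,d$, define the *defect*

$$
\Delta_{abcd}=\alpha_{abcd}-\alpha_{ab}\alpha_{cd}+\alpha_{ac}\alpha_{bd}-\alpha_{ad}\alpha_{bc}.
$$

**Lemma 2.** *Consider a model on any graph with nonnegative couplings.*

1. *Every defect is nonnegative.*
2. *If the model is planar with order $1,\dots,n$, then $\Delta_{abcd}=0$ whenever $a<b<c<d$.*
3. *The residuals of $P$ with respect to $\alpha$ satisfy $\|r_i\|_1\le n\sum_{a<b<c<d}\Delta_{abcd}$.*

*Proof.* Let $\sigma,\sigma'$ be independent samples of the whole model, and call $\rho_v=\sigma_v\sigma'_v$ the *color* of $v$. Given $\rho$, the configuration $\sigma$ is an Ising model with couplings $J_{uv}(1+\rho_u\rho_v)\ge0$. The Edwards–Sokal coupling [ES88] for this model gives a random partition of $V$ into *clusters*. Each cluster is connected in $G$ and has a single color. Given the colors and the clusters, $\sigma$ assigns an independent uniform sign to each cluster. In particular, the conditional mean of $\sigma_T$ is one if $T$ meets every cluster in an even number of points, and is zero otherwise.

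Let $\mathcal E_{abcd}$ be the event that $a,c$ share a cluster, $b,d$ share a cluster, and $\rho_a\ne\rho_b$. By independence of the two copies,

$$
\Delta_{abcd}=\mathbb E\big[\sigma_a\sigma_b\sigma_c\sigma_d\,(1-\rho_a\rho_b+\rho_a\rho_c-\rho_a\rho_d)\big].
$$

The only configurations that contribute have the four points in one cluster or in two pairs. On these, the factor in parentheses is four on $\mathcal E_{abcd}$ and zero otherwise. Thus

$$
\Delta_{abcd}=4\Pr[\mathcal E_{abcd}]. \tag{5}
$$

This proves part 1. It also proves part 2, because $\mathcal E_{abcd}$ would give disjoint paths in the disc from $a$ to $c$ and from $b$ to $d$.

For part 3, let $\mathcal E$ be the union of the events $\mathcal E_{abcd}$ over $a<b<c<d$. The signs $s_j(S)$ alternate along $S$. So for $|S|$ odd,

$$
\sum_{j\in S}\mathrm{sgn}(j-i)s_j(S)=s_i(S)\mathbf 1_{i\notin S}.
$$

Also $\mathbb E[\sigma_i\sigma_S\rho_i\rho_j]=\alpha_{ij}P[S\setminus j]$ for $j\in S\setminus i$. Substituting both facts in (4),

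$$
r_i[S]=2\,\mathbb E\Big[\sigma_i\sigma_S\sum_{j\in S}\mathrm{sgn}(j-i)s_j(S)(1-\rho_i\rho_j)\Big]. \tag{6}
$$

This holds for even $|S|$ too, since both sides are then zero.

We claim that the complement of $\mathcal E$ contributes nothing to (6). Fix colors and clusters outside $\mathcal E$, and let $T=S\triangle\{i\}$. We may assume that $T$ meets every cluster evenly, so that its points can be matched within clusters. Chords of different colors in this matching do not cross.

Group the chords into the connected components of the crossing relation. Each component $K$ has one color. A chord outside $K$ crosses no chord of $K$, so by connectivity all of $K$ lies on one side of it. Hence an even number of points of $T$ lie between consecutive points of $K$. The signs $s_j(T)$ therefore alternate along the points of $K$, and they sum to zero there.

For $j\neq i$ we have $\mathrm{sgn}(j-i)s_j(S)=-s_j(T)$. So the inner sum in (6) is $-2$ times the sum of $s_j(T)$ over the components whose color differs from $\rho_i$. This is zero, which proves the claim.

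We may now insert $\mathbf 1_{\mathcal E}$ in (6). Define

$$
\nu_{ij}(x)=\mathbb E\big[\mathbf 1_{\mathcal E}\,(1-\rho_i\rho_j)\,\sigma_i\sigma_j\,\mathbf 1_{(\sigma_1,\dots,\sigma_n)=x}\big].
$$

Comparing moments by (4) gives $r_i=\sum_j\mathrm{sgn}(j-i)\,C_j\nu_{ij}$. Since $\|\nu_{ij}\|_1\le2\Pr[\mathcal E]$, we get $\|r_i\|_1\le4n\Pr[\mathcal E]$. A union bound and (5) finish the proof. ∎

We record two known consequences [GBK78, Lis17].

**Lemma 3.** *A planar model with order $1,\dots,n$ satisfies $P=f_\alpha$. If its couplings are nonnegative, then for $a<b<c<d$,*

$$
\alpha_{ac}\alpha_{bd}\le\min(\alpha_{ab}\alpha_{cd},\ \alpha_{ad}\alpha_{bc}). \tag{7}
$$

*Proof.* For nonnegative couplings, $P=f_\alpha$ follows from Lemmas 1 and 2. Both sides are real analytic in the couplings, so the identity holds for all signs. For (7), subtract $\Delta_{abcd}=0$ from $\Delta_{acbd}\ge0$ and from $\Delta_{abdc}\ge0$. ∎

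## 6 Proof of Theorem 1 (Same order) and Theorem 2 (Known order)

**Lemma 4.** *For a fixed order and any $\beta,\beta'$, with $d=\sum_{i<j}|\beta'_{ij}-\beta_{ij}|$,*

$$
\|f_{\beta'}-f_\beta\|_1\le(e^d-1)\|f_\beta\|_1 .
$$

*Proof.* Write $\beta'=\beta+h$ and expand the products in (1). Collect the terms in which $h$ is used on exactly the chords of a partial matching $M$, and let $W$ be the set of endpoints of $M$.

A chord crosses $ij$ exactly when one of its two ends lies between $i$ and $j$. So the sign from crossings between $M$ and the other chords can be absorbed by negating every coordinate outside $W$ that lies between the ends of an odd number of chords of $M$. Let $x^M$ be the resulting vector on $[n]\setminus W$. The collected terms sum to

$$
(-1)^{\mathrm{cr}(M)}\Big(\prod_{ij\in M}h_{ij}\Big)\,2^{-|W|}x_W\;g(x^M),
$$

where $g$ is the marginal of $f_\beta$ on $[n]\setminus W$. This function has $\ell_1$ norm at most $\|f_\beta\|_1\prod_{ij\in M}|h_{ij}|$.

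The empty matching contributes $f_\beta$. The sum of $\prod_{ij\in M}|h_{ij}|$ over nonempty $M$ is at most $\prod_{i<j}(1+|h_{ij}|)-1\le e^d-1$. ∎

*Proof of Theorem 1 (Same order).* By Lemmas 3 and 4, $\mathrm{TV}(P,P^*)\le\min\{1,(e^d-1)/2\}\le d$, where $d\le n^2\epsilon/2$. ∎

*Proof of Theorem 2 (Known order).* Estimate the correlations to within $\xi=\epsilon/n^2$ and run Algorithm 1. Each $F_k$ is a marginal of $F_n$, and $\|F_n-P\|_1\le\epsilon$ by Lemma 4.

We show by induction that $Q_{[k]}\le\max(F_k,0)$ pointwise, starting from $F_0=1$. If $Q_{[k-1]}(x)=0$ there is nothing to prove. Otherwise $F_{k-1}(x)\ge Q_{[k-1]}(x)>0$ and $q_k\le\max(F_k(x),0)/F_{k-1}(x)$, which gives the claim. Therefore

$$
\mathrm{TV}(P,Q)=\sum_x\max(Q(x)-P(x),0)\le\|F_n-P\|_1\le\epsilon .
$$

This accuracy requires $O(n^4\log(n/\delta)/\epsilon^2)$ samples. ∎

## 7 Proof of Theorem 1 (Different orders) and Theorem 2 (Unknown order)

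Negating a terminal does not change the sets or orders chosen by Algorithm 2, and it negates the corresponding coordinate of each $F_k$. In analyzing an unfrustrated model we may thus assume that the couplings, and hence the correlations, are nonnegative.

### 7.1 Discarding weakly correlated spins

We use the following case of [DSS23, Theorem 1.1]. For nonnegative couplings, distinct $j,k\notin W$ and any values $x_W$,

$$
0\le\mathbb E[X_k\mid X_j=1,x_W]-\mathbb E[X_k\mid X_j=-1,x_W]\le2\alpha_{jk}. \tag{8}
$$

The lower bound is the FKG inequality [FKG71].

**Lemma 5.** *Let $P$ be unfrustrated on any graph. Suppose $|\alpha_{jk}|\le2\eta$ whenever $j\in[k-1]\setminus B_k$. Then for any kernels $q_k(x_k\mid x_{B_k})$, their product $Q$ satisfies*

$$
\mathrm{TV}(P,Q)\le3n\eta+2\sum_k\mathrm{err}(q_k).
$$

*Proof.* Let $P^\circ(x)=\prod_kP(x_k\mid x_{B_k})$. By the chain rule, $\mathrm{KL}(P\|P^\circ)$ is a sum of conditional mutual informations $I(X_k;X_j\mid X_W)$, one for each discarded pair $(j,k)$.

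Fix $x_W$. For two binary variables, the $\chi^2$ divergence of the joint law from the product of the marginals is the squared correlation coefficient. This is the product of the two regression slopes, each of which lies in $[0,\alpha_{jk}]$ by (8). Since $\mathrm{KL}\le\chi^2$, each mutual information is at most $4\eta^2$. Pinsker's inequality gives $\mathrm{TV}(P,P^\circ)\le n\eta$.

Let $d_k(x)=|q_k(1\mid x_{B_k})-P(X_k=1\mid x_{B_k})|$ and $Z_k=d_1+\dots+d_k$. Note that $Z_k$ depends only on $x_1,\dots,x_{k-1}$. Couple $X\sim P^\circ$ with a sample of $Q$ one coordinate at a time, optimally for as long as they agree. The probability that they first differ at step $k$ and that $Z_k(X)\le1$ is at most $\mathbb E_{P^\circ}[d_k\mathbf 1_{Z_k\le1}]$. Summing over $k$,

$$
\mathrm{TV}(P^\circ,Q)\le\mathbb E_{P^\circ}\min(1,Z_n)+P^\circ(Z_n>1)\le2\,\mathbb E_{P^\circ}\min(1,Z_n)\le2\,\mathbb E_PZ_n+2n\eta .
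$$

The triangle inequality completes the proof. ∎

### 7.2 Reversing an arc

**Lemma 6.** *Let $L$ be an arc of the order $\pi$, and let $\pi'$ be obtained by reversing it. Suppose there are numbers $a_j,b_p$ with $\beta_{jp}=a_jb_p$ for all $j\in L$ and $p\notin L$. Then $f^\pi_\beta=f^{\pi'}_\beta$.*

*Proof.* Consider a matching in (1) with at least two chords leaving $L$. Take the two such chords $jp$ and $j'p'$ whose ends in $L$ have the smallest labels, and replace them by $jp'$ and $j'p$. This is an involution that preserves the product of weights.

It changes the parity of the number of crossings. Indeed, exactly one of the two pairings crosses, because $L$ is an arc. For any other chord, the parity of its crossings with the pair depends only on how many of the four points lie on one side of it. So these matchings cancel, in both orders.

If at most one chord leaves $L$, then reversing $L$ changes no crossing. ∎

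### 7.3 Every consistent order gives the right distribution

**Lemma 7.** *Let $P$ be planar and unfrustrated, and suppose all $|\hat\alpha_{ij}-\alpha_{ij}|\le\xi$. Then Algorithm 2 does not reject, and $\|F_k-P_{B_k\cup\{k\}}\|_1\le\eta$ for every $k$.*

*Proof.* Fix $k$, and write $B=B_k$, $\tau=\tau_k$ and $a_j=\alpha_{kj}$. For $j\in B$ we have $a_j\ge\eta/2$. The marginal on $B\cup\{k\}$ is again planar. Let $\pi$ be its true order, written with $k$ first.

**The true order is a frontier.** Let $u_p(j)=1+\alpha_{pj}/a_j=(a_j+\alpha_{pj})/a_j$. The logarithm is $(2/\eta)$-Lipschitz on $[\eta/2,\infty)$, so

$$
|\log\hat u_p(j)-\log u_p(j)|\le6\xi/\eta=\gamma .
$$

If $j$ lies between $p$ and $l$ in $\pi$, then (7) applied to $k,p,j,l$ gives $a_j\alpha_{pl}\le a_l\alpha_{pj}$, that is, $u_p(l)\le u_p(j)$. Since $1+4\gamma\ge e^{2\gamma}$, the true values $u_p$ above a gap are strictly larger than those below it. Thus each member of $\mathcal I$ is an interval of $\pi$. The algorithm does not reject, and the restrictions of $\pi$ and $\tau$ to $B$ are frontiers of the same PQ-tree.

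**Reversible sets are nearly tied.** Call $L\subseteq B$ *reversible* if it is the leaf set of a node, or the union of the leaf sets of some children of a P-node. Such a set is an interval in some frontier, and reversing it there gives another frontier.

Let $j,j'\in L$ be distinct and let $p\in B\setminus L$. In one of these two frontiers, $j'$ lies between $p$ and $j$. So no member of $\mathcal I$ contains $p$ and $j$ but not $j'$, and the same holds with $j,j'$ exchanged. Hence no gap separates $\hat u_p(j)$ from $\hat u_p(j')$, and

$$
|\log u_p(j)-\log u_p(j')|\le4\gamma(n-1)+2\gamma\le\kappa,\qquad\text{where }\kappa=4n\gamma=0.06\,\eta/n^2 .
$$

Set $w_{pj}=\alpha_{pj}/(a_pa_j)$, so that $u_p(j)=1+a_pw_{pj}$. Using $e^\kappa-1\le2\kappa$ and $u_p(j)\le2/a_j$, we obtain

$$
|w_{pj}-w_{pj'}|\le\frac{4\kappa}{a_pa_j}\qquad(j,j'\in L,\ p\in B\setminus L). \tag{9}
$$

**Making the ties exact.** For each node $v$, let $v^*$ be a leaf below $v$ that maximizes $a$. For each P-node $v$, also fix a leaf $v^\circ$ below $v$ that lies in a different child from $v^*$. Let $j\neq l$ have lowest common ancestor $v$, and let $c$ and $c'$ be the children of $v$ containing $j$ and $l$. Define

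$$
w'_{jl}=\begin{cases}w_{c^*c'^*}&\text{if $v$ is a Q-node,}\\ w_{v^*v^\circ}&\text{if $v$ is a P-node.}\end{cases}
$$

We claim that $|w'_{jl}-w_{jl}|\le8\kappa/(a_ja_l)$. In each case we apply (9) twice.

- For a Q-node, replace $j$ by $c^*$ within $c$, and then $l$ by $c'^*$ within $c'$. The two errors are at most $4\kappa/(a_la_j)$ and $4\kappa/(a_{c^*}a_l)$, and $a_{c^*}\ge a_j$.
- For a P-node, name the two leaves so that $v^*$ is not in $c'$. Replace $j$ by $v^*$, within the union of $c$ and the child containing $v^*$. Then replace $l$ by $v^\circ$, within the union of the children not containing $v^*$. The same bounds hold because $a_{v^*}\ge a_j$.

Now set $\beta_{kj}=a_j$ and $\beta_{jl}=a_ja_lw'_{jl}$. Every entry of $\beta$ is within $8\kappa$ of the corresponding entry of $\alpha$.

For reversible $L$ and $p\in B\setminus L$, the value $w'_{pj}$ does not depend on $j\in L$. Indeed, the common ancestor of $p$ and $j$ is the same for all $j\in L$. Either it is a P-node, or all of $L$ lies in one of its children. Together with $\beta_{kj}=a_j$, this shows that $\beta$ satisfies the hypothesis of Lemma 6 for every reversible set.

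**Changing the order.** Any two frontiers are connected by reversals of reversible intervals. To reverse the children of a Q-node, reverse its leaf set and then reverse each child again. To exchange adjacent children of a P-node, reverse their union and then each of the two. Lemma 6 therefore gives $f^\pi_\beta=f^\tau_\beta$.

By Lemma 3, $P_{B\cup\{k\}}=f^\pi_\alpha$. Apply Lemma 4 from $\alpha$ to $\beta$ in the order $\pi$, and then from $\beta$ to $\hat\alpha$ in the order $\tau$. The two values of $d$ satisfy $d_1+d_2\le n^2(8\kappa+\xi/2)\le\eta/2$. Hence

$$
\|f^\tau_{\hat\alpha}-f^\pi_\alpha\|_1\le(e^{d_1}-1)+(e^{d_2}-1)e^{d_1}=e^{d_1+d_2}-1\le\eta ,
$$

as required. ∎

### 7.4 Concluding the proofs

By (2) and Lemmas 5 and 7, the output of Algorithm 2 satisfies

$$
\mathrm{TV}(P,Q)\le7n\eta \tag{10}
$$

for *every* planar unfrustrated $P$ whose correlations are within $\xi=\eta^2/(400n^3)$ of the input.

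For Theorem 2, take $\eta=\epsilon/(7n)$. Then $\xi=\Theta(\epsilon^2/n^5)$, and $O(n^{10}\log(n/\delta)/\epsilon^4)$ samples suffice.

For Theorem 1, it suffices to treat $\epsilon>0$. Take $\eta=20n^{3/2}\sqrt\epsilon$, so that $\xi=\epsilon$. If $\eta>1$ the claim is trivial. Otherwise run Algorithm 2 on $\hat\alpha=\alpha$. Inequality (10) applies to both $P$ and $P^*$, so $\mathrm{TV}(P,P^*)\le14n\eta=280n^{5/2}\sqrt\epsilon$. ∎

## 8 Proof of Theorem 1 (Arbitrary graph), Theorem 3 and Corollary 1

**Lemma 8.** *Let $P$ be unfrustrated on any graph. Fix a cyclic order, and suppose $|\Delta_{abcd}|\le\zeta$ whenever $a,b,c,d$ appear in that order. Let $\beta$ be entrywise within $\xi$ of $\alpha$, and suppose $F=f_\beta$ has no zeros. Then the kernel $q$ of $F$, for any one terminal given the others, satisfies*

$$
\mathrm{err}(q)\le n^4\sqrt{\zeta+\xi}.
$$

*Proof.* The case $n=1$ is trivial. Negating spins preserves $|\Delta_{abcd}|$, so assume nonnegative couplings. Label the terminals $1,\dots,n$ in the given order, starting with the one being predicted. Let $r_i$ be the residuals of $P$ with respect to $\beta$. By Lemma 2 and $\|C_jP\|_1\le2$,

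$$
R:=\sum_i\|r_i\|_1\le n^6\zeta/24+2n^2\xi .
$$

**An identity.** The residuals of $F$ vanish and $A$ is antisymmetric. So for any $x,y$,

$$
\sum_ir_i(x)\,C_iF(y)=\sum_i\big(D_iP(x)\,C_iF(y)+C_iP(x)\,D_iF(y)\big)=2\sum_ix_iy_i\,(g_{i-1}-g_i),
$$

where $g_i=P(x^{(i)})F(y^{(i)})$. Spin-flip symmetry gives $g_n=g_0$. Take $x=y^{(a)}$, so that $x_iy_i=-1$ exactly for $i\le a$. The last expression telescopes to $4(g_a-g_0)$. Thus

$$
P(y)F(y^{(a)})-P(y^{(a)})F(y)=\frac14\sum_ir_i(y^{(a)})\,C_iF(y). \tag{11}
$$

**Comparing ratios.** With maxima over $1\le a\le n$, define

$$
\bar F(y)=\max_a|F(y^{(a)})|,\qquad\bar P(y)=\max_aP(y^{(a)}),\qquad e(y)=\frac12\max_a\sum_i|r_i(y^{(a)})| .
$$

Then $\sum_y\bar P(y)\le n$ and $\sum_ye(y)\le nR/2$. Since $y^{(n)}=-y$, we also have $\bar P(y)\ge P(y)$ and $|C_iF(y)|\le2\bar F(y)$. So the right side of (11) is at most $e(y)\bar F(y)$ in absolute value.

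Put $t(y)=2e(y)\bar P(y)/P(y)^2$, and suppose $t(y)\le1/2$. Then $e(y)\le P(y)/2$. Applying (11) at an index attaining $\bar F(y)$ gives $\bar F(y)\le2\bar P(y)|F(y)|/P(y)$. Applying it at $a=1$ now gives

$$
\left|\frac{F(y^{(1)})}{F(y)}-\frac{P(y^{(1)})}{P(y)}\right|\le t(y).
$$

The two conditional probabilities of $y_1$ are obtained from these ratios by the map $z\mapsto1/(1+z)$, followed by clipping to $[0,1]$. The second ratio is nonnegative and the first is at least $-1/2$, so the conditional probabilities differ by at most $2t(y)$.

For every $y$, their difference is therefore at most $\min(1,2t(y))\le\sqrt{2t(y)}$. By Cauchy–Schwarz,

$$
\mathrm{err}(q)\le2\sum_y\sqrt{e(y)\bar P(y)}\le n\sqrt{2R}\le n^4\sqrt{\zeta+\xi},
$$

where the last step uses $n\ge2$. ∎

*Proof of Theorem 1 (Arbitrary graph).* In an order of $P^*$, the defects of $P^*$ vanish by Lemma 3. Those of $P$ are thus at most $7\epsilon$ in absolute value. For each $k$, apply Lemma 8 to $P_{[k]}$ with $\beta=\alpha^*$. Here $F=P^*_{[k]}$ is positive, and its kernel $q_k$ is the conditional law of $X_k$ under $P^*$. Coupling one coordinate at a time gives $\mathrm{TV}(P,P^*)\le\sum_k\mathrm{err}(q_k)\le n^5\sqrt{8\epsilon}$. ∎

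*Proof of Theorem 3.* Set $\eta=(\epsilon/(7n^5))^2$. Estimate all two- and four-point correlations to within $\xi=\eta^2/(400n^3)$, and run Algorithm 2. In addition, reject if

$$
\big|\hat\alpha_{abcd}-F_k[\{a,b,c,d\}]\big|>2\eta
$$

for some $k$ and some four terminals in $B_k\cup\{k\}$.

If the model is planar, Lemma 7 shows that Algorithm 2 succeeds and that these differences are at most $\eta+\xi$. So we do not reject.

Now let the graph be arbitrary, and suppose we do not reject. The true defects in each order $\tau_k$ are at most $2\eta+7\xi$ in absolute value. Each $\hat\alpha_{ij}$ is an even integer divided by the odd integer $m+1$. By (1), $(2m+2)^{|B_k|+1}F_k(x)$ is then an odd integer, so $F_k$ has no zeros. Lemma 8 gives $\mathrm{err}(q_k)\le2n^4\sqrt\eta$. By Lemma 5, $\mathrm{TV}(P,Q)\le3n\eta+4n^5\sqrt\eta\le\epsilon$. ∎

*Proof of Corollary 1.* Set $t=\epsilon^2/(280^2n^5)$ in part 1, and $t=\epsilon^2/(9n^{10})$ in parts 2 and 3.

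In parts 1 and 2, Theorem 1 shows that $\mathrm{TV}(P,P^*)>\epsilon$ forces some correlation to differ by more than $t$. It is a two-point correlation in part 1, and a two- or four-point correlation in part 2. Estimate these to within $t/4$ under both distributions, and accept if all estimates agree to within $t/2$.

For part 3, we use [CDDK22, Theorem 2]: from samples of a latent-tree model, one can find in polynomial time a latent-tree model within any prescribed TV distance of it. Run this algorithm with accuracy $t/8$, and reject if it does not return a tree model $P^*$ within its time bound. Compute the two- and four-point correlations of $P^*$, estimate those of $P$ to within $t/4$, and accept if they agree to within $t/2$. With probability $1-\delta$, a latent-tree distribution is accepted, and acceptance implies $\mathrm{TV}(P,P^*)\le\epsilon$ by Theorem 1. ∎
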